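# Near-Optimal Multi-Batch Experimental Design for Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments for learning a causal graph are usually run in several batches, each chosen in light of earlier results. Existing approximation guarantees for budgeted design concern one batch at a time. We show that optimizing each batch separately can require polynomially more experiments than planning ahead. We then give a polynomial-time policy that competes with the *Bayes-optimal sequential policy*. For both mutual information and edge orientation, on any essential graph with $p$ nodes, it attains a $1-\epsilon$ fraction of the optimal gain. For fixed $\epsilon$, it uses polylogarithmically more perturbations and pools them into $O(\log^2 p)$ multi-perturbation interventions. More generally, $r$ batches suffice if the budget is multiplied by $p^{O(1/\sqrt r)}$, up to polylogarithmic factors. Given a posterior oracle, the result holds for all modular priors, and for this class the trade-off is tight. Without extra budget, no efficient policy achieves a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

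## 1 Introduction

Many scientific questions, such as how the genes of a cell regulate one another, ask for a causal directed acyclic graph (DAG). Observational data determine this DAG only up to its Markov equivalence class (MEC). Interventions narrow the class down, but a laboratory can rarely afford enough of them to identify the whole graph. It must learn as much as it can within a budget.

Ghassami et al. [1] and Agrawal et al. [2] gave near-optimal algorithms for choosing one batch of single-node interventions. Sussex, Krause and Uhler [3] treated interventions that perturb several nodes at once. They obtained a $1-e^{-1/e}$ approximation for the number of oriented edges and a weaker bound for mutual information. These methods are meant to be applied batch after batch. For the resulting sequence, however, the guarantee in [2, 3] is consistency: the true DAG is found eventually. This leaves open how to spend a finite budget over several batches.

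The multi-batch problem is of a different kind. An experiment may reveal almost nothing by itself and yet show where the next experiment will reveal a great deal. A good policy must therefore value experiments by what they make possible, over exponentially many possible posteriors.

Our main contribution is a polynomial-time policy that does this (Theorem 1). It nearly matches every adaptive policy that perturbs $K$ nodes, including policies that replan after each experiment with unlimited computation. Its number of batches does not depend on $K$, because experiments in different parts of the graph can share a multi-perturbation intervention. We also prove three lower bounds:

- The trade-off between the number and the size of the batches is optimal (Theorem 2).
- Myopic design can need $\Omega(\sqrt p/\log p)$ experiments to match two planned ones (Theorem 3).
- An efficient policy needs extra budget to achieve any constant factor (Theorem 4).

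Section 2 states the problem and Section 3 discusses earlier work. Section 4 presents the policy and Section 5 the lower bounds. Proofs are in the appendix.

## 2 Background and Problem Statement

**Causal DAGs.** We use the infinite-sample model of [3], with faithfulness and no hidden confounders. The true DAG $G$ has $p$ nodes, and its essential graph is known at the start. An intervention is a set $I$ of nodes. It reveals the direction of each edge with exactly one endpoint in $I$. To *query* a node is to learn its parent set, as the intervention on that node alone does.

After any set of interventions, the DAGs consistent with the outcomes are represented by an interventional essential graph, which can be computed with the Meek rules. By a *component* we mean a connected component of its undirected part that has at least two nodes. An orientation of a component is *valid* if it has no directed cycle and no unshielded collider.

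**Fact 1** (Hauser and Bühlmann [4]). *An interventional essential graph has no partially directed cycle, and its components are chordal. The DAGs it represents are obtained by choosing a valid orientation of each component independently.*

Let $\mathcal S_0$ be the initial collection of components, and let $\omega\ge2$ be the size of the largest clique in them. Logarithms are in base 2.

**Priors.** A prior on the initial class is *modular* [5] if
$$\mathbb P(G)\propto\prod_v\rho_v(\mathrm{pa}_G(v))$$
for nonnegative functions $\rho_v$. The uniform prior is an example. By Fact 1, the components are independent under every resulting posterior, and a query affects only its own component. We regard a component as carrying its posterior with it.

**Objectives.** Each component $C$ has a loss $L(C)$, and $L(\mathcal S)=\sum_{C\in\mathcal S}L(C)$.

**Objective 1 (Mutual information, MI).** $L(C)$ is the entropy of the orientation of $C$.

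**Objective 2 (Edge orientation, EO).** $L(C)=\sum_{e\in C}w(e)$, for given edge weights $w(e)\ge0$.

A policy $\pi$ chooses interventions adaptively and may be randomized. Its *gain* is
$$F(\pi)=L(\mathcal S_0)-\mathbb E\,L(\mathcal S_{\rm final}).$$
For one batch $\xi$ and the uniform prior, these gains are $F_\infty(\xi)-F_\infty(\emptyset)$ and $F_{\rm EO}(\xi)$ in the notation of [3].

Let $\bar L$ bound $L(\mathcal S)$ over all histories. We take $\bar L=L(\mathcal S_0)$ for EO and for MI with the uniform prior. For MI with other priors we take $\bar L=\log p!$.

We assume an oracle that evaluates $L(C)$ and samples from the posterior of $C$. For the uniform prior, Wienöbst, Bannach and Liśkiewicz [6] do both in polynomial time, so no assumption is needed.

**Benchmarks.** As in [3], $C_{m,q}$ is the set of batches with at most $m$ interventions of at most $q$ nodes each. We compare against two optima:

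- $\mathrm{OPT}_{B,m,q}$ is the largest gain of a policy that adaptively chooses $B$ batches from $C_{m,q}$.
- $\mathrm{OPT}_K$ is the largest gain of a policy that never perturbs more than $K$ distinct nodes, with no other restriction.

Clearly $\mathrm{OPT}_{B,m,q}\le\mathrm{OPT}_{Bmq}$.

## 3 Related Work

The approximation guarantees of [1, 2, 3] rest on submodularity and compare against the best single batch. Adaptive submodularity gives greedy guarantees against adaptive policies [7], even with few rounds [8]. Theorem 3 rules out such a greedy guarantee for MI on MECs. Chen et al. [9] analyze greedy information maximization with a budget factor that grows logarithmically in the number of hypotheses. Here that logarithm can be $\Theta(p\log p)$. Non-myopic causal designs have been trained by reinforcement learning [10], without approximation guarantees.

The closest results concern complete identification. Choo and Shiragur [11] identify the whole DAG in $r\le\log p$ rounds, within a tight factor $O(rp^{1/r})$ of the number of interventions needed to verify it. Shiragur, Zhang and Uhler [12] orient a prescribed edge set within an expected factor $O(\log p\log\omega)$ of the corresponding number. In both problems every relevant component must be resolved. Under a budget, the difficulty is to decide which components to abandon. Our expansion step combines the clique-tree partitioning of [11] with a parallel form of the randomized Meek separator search of [12]. We pool queries using the standard binary separating system [13].

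Once the expansion step is fixed, the components form a branching bandit [14]. We value a collection by the expected maximum of independent surrogate variables, an idea that goes back to Whittle [15] and Weber [16]. Discounting is used as a proxy for a budget in [17]. Our surrogate differs in being charged only once for a whole chain of nested expansions, and we use it to justify discarding components in parallel.

To compute the surrogates we use the multilevel Monte Carlo method of Giles [18], which has been applied to repeatedly nested expectations in [19, 20]. We prove the version that we need.

## 4 A Beam Search Policy for Experiment Design

Our policy, BEAM, repeatedly splits components into smaller ones and keeps only the most promising. Section 4.1 describes the splitting, Section 4.2 the ranking, and Section 4.3 the full policy.

Fix $1\le K\le p$ and $0<\epsilon\le1/2$, and put
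$$\Lambda=\log(p/\epsilon),\qquad\lambda=\log(\Lambda/\epsilon).$$
A parameter $t$ with $\lambda\le t\le p/\epsilon$ controls the size of the batches. We set
$$\tau=\max\{4,\lceil t^{1/3}\rceil\},\qquad D=\Big\lceil\frac{2\log(2p^4/\epsilon)}{\log\tau}\Big\rceil,$$
$$\delta=\frac{\epsilon}{2K},\qquad\gamma=\frac{\epsilon}{8D},\qquad\eta=\frac{\epsilon}{8Dp^3},\qquad W=\Big\lceil\frac{\ln(1/\gamma)}{\delta}\Big\rceil .$$
The search has depth $D$ and width $W=O(K\lambda/\epsilon)$. In the construction and its analysis, we scale the loss so that $\bar L=1$.

### 4.1 Splitting Components

**Definition 1.** To *expand* a component $C$, choose at most $\tau$ cliques $Q_i$ whose removal leaves connected pieces of at most $|C|/\tau$ nodes. Call a current component $C'\subseteq C$ *large* if $|C'|>|C|/\tau$. Then perform
$$s=\lceil 2\log(\tau\omega)/\log(\tau/2)\rceil$$
rounds. In each round, for every large $C'$ and every $Q_i$ that meets it, query $\tau$ independent uniform nodes of $Q_i\cap C'$.

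Let $\mathrm{ch}(C)$ be the random collection of components left inside $C$. The expected gain of the expansion is
$$f(C)=L(C)-\mathbb E\,L(\mathrm{ch}(C))\ge0 .$$

**Lemma 1.** *The cliques $Q_i$ can be found in polynomial time, and*
$$\mathbb E\sum_{C'\in\mathrm{ch}(C)}|C'|^2\le\tau^{-1/2}|C|^2 .$$
*Any $W$ components can be expanded simultaneously in $s$ batches. Each batch has $O(\log\tau)$ interventions and perturbs at most $W\tau^3$ distinct nodes.*

Components in $\mathcal S_0$ have *depth* 0, and children are one deeper than their parent. At depth $D$ we redefine expansion to query every node, so that $\mathrm{ch}(C)=\emptyset$. These last expansions enter the definitions below, but the policy never carries them out.

### 4.2 Valuing Components

The value of a component depends on what else the budget could be spent on. We therefore describe it by a function of an outside option $x$. The option ranges over the grid
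$$x_0=0,\qquad x_j=\eta(1+\gamma)^{j-1}\quad(1\le j\le d),$$
where $d$ is the first index with $x_d\ge1/\delta$. Thus $\log d=O(\lambda)$.

A *profile* is a function on the grid of the form $u(x)=\mathbb E(X-x)_+$, where $X$ is a grid-valued random variable. The slope of $u$ between $x_{j-1}$ and $x_j$ is $-\mathbb P(X\ge x_j)$. Hence the profiles are exactly the convex grid functions with slopes in $[-1,0]$ and $u(x_d)=0$.

We will give each component a profile $u_C$, with variable $X_C$. For a collection $\mathcal S$, take these variables to be independent and put
$$X_{\mathcal S}=\max_{C\in\mathcal S}X_C,\qquad u_{\mathcal S}(x)=\mathbb E(X_{\mathcal S}-x)_+,\qquad V(\mathcal S)=\mathbb E X_{\mathcal S},$$
with $X_\emptyset=0$.

**Definition 2.** By backward induction on depth, and with $x,y$ ranging over the grid, set
$$a_C(x)=f(C)+\mathbb E\,u_{\mathrm{ch}(C)}(x),$$
$$u_C(x)=\Big(\min_{y\le x}\{a_C(y)-\delta(x-y)\}\Big)_+ .\tag{1}$$

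Informally, $X_C$ is obtained from $X_{\mathrm{ch}(C)}$ by merging the top $\delta$ of its probability mass into one atom, then raising that atom by $f(C)/\delta$.

**Lemma 2.** *The function $u_C$ is a profile, $u_C\le a_C$, and $u_C(0)\le L(C)$. If $j\ge1$ and $u_C(x_j)>0$, then $\mathbb P(X_C\ge x_j)\ge\delta$.*

Although $V$ is defined through one particular way of splitting components, it bounds the gain of every policy.

**Lemma 3.** $V(\mathcal S_0)\ge(1-\epsilon/2)\,\mathrm{OPT}_K$.

The last property in Lemma 2 means that about $1/\delta$ components carry almost all the value of any collection. Given a profile $\hat u_C$ that estimates $u_C$, define the *rank* of $C$ as the largest $j\ge1$ with $\hat u_C(x_j)>\eta$. If there is no such $j$, the rank is 0.

**Lemma 4.** *Suppose that $\|\hat u_C-u_C\|_\infty\le\eta$ for all $C\in\mathcal S$. Let $\mathcal A$ consist of the $\min\{W,|\mathcal S|\}$ components of highest rank. Then*
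$$V(\mathcal A)\ge(1-4\gamma)V(\mathcal S)-2p\eta .$$

There can be exponentially many components, so the profiles cannot be tabulated. Plain nested sampling would take time $p^{O(D)}$. Multilevel sampling avoids this.

**Lemma 5.** *In time polynomial in $p/\epsilon$, counting oracle calls, one can compute a profile $\hat u_C$ such that $\mathbb P(\|\hat u_C-u_C\|_\infty>\eta)\le\eta$.*

### 4.3 The Policy and Its Guarantee

> **Algorithm 1: BEAM**
>
> For $\ell=0,\dots,D-1$:
> 1. Estimate $u_C$ for each $C\in\mathcal S_\ell$ by simulation.
> 2. Let $\mathcal A_\ell$ be the $\min\{W,|\mathcal S_\ell|\}$ components of highest rank. Abandon the others.
> 3. Expand all components of $\mathcal A_\ell$ simultaneously, and let $\mathcal S_{\ell+1}$ be the collection of their children.

**Theorem 1.** *Consider either objective and any modular prior. On every run, BEAM performs*
$$O\left(\Big\lceil\frac{\Lambda}{\log t}\Big\rceil\Big\lceil\frac{\log\omega}{\log t}\Big\rceil\right)$$
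*batches. Each batch has $O(\log t)$ interventions and perturbs $O(tK\lambda/\epsilon)$ distinct nodes. The running time and the number of oracle calls are polynomial in $p/\epsilon$, and*
$$F(\mathrm{BEAM})\ge(1-\epsilon)\,\mathrm{OPT}_K-\epsilon\bar L/p^2 .$$
*For EO, and for MI with the uniform prior, the additive term can be removed by halving $\epsilon$. In the remaining case it is at most $\epsilon$ bits.*

For fixed $\epsilon$, two choices of $t$ are of particular interest.

- Taking $t=\lambda$ gives $O(\log p\log\omega)$ interventions in total, each on $O(K(\log\log p)^2)$ nodes.
- For $r\le(\log p/\log\log p)^2$, a suitable $t$ gives $r$ batches on $Kp^{O(1/\sqrt r)}$ nodes each. When $r$ is below an absolute constant, this bound allows querying every node.

The policy also fits any prescribed batch format.

**Corollary 1.** *For the uniform prior, either objective, and all $B,m,q$, a polynomial-time policy gains at least $(1-\epsilon)\mathrm{OPT}_{B,m,q}$ using $O(B\,\epsilon^{-1}\Lambda\lambda^2\log\omega)$ batches from $C_{m,q}$.*

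## 5 Lower Bounds

All results in this section concern MI.

**The number of batches.** On a path with the uniform prior, binary search gains $\log p$ bits with $\lceil\log p\rceil$ queries. A batch on $M$ nodes has at most $2M+1$ outcomes. Hence $\Omega(\log p/\log M)$ batches are needed to gain a constant fraction of the optimum. The second factor in Theorem 1 is necessary as well.

**Theorem 2.** *Let $1\le k\le h$ and $M\ge\max\{h^4,16\}$ be integers. There is an instance with a modular prior and*
$$\log p=\Theta(h\log M),\qquad\log\omega=\Theta(k\log M),\qquad K=O(hk\log M),$$
*on which every policy with $hk$ batches, each perturbing at most $M$ nodes, gains at most $O(M^{-1/4}\log M)\cdot\mathrm{OPT}_K$.*

Take $M=\lceil t^5\rceil$, and use the path when $\omega\le t^{O(1)}$. This shows that the number of batches in Theorem 1 is optimal up to a constant factor, for fixed $\epsilon$ and $t\ge\log p$.

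Now take $h=k=\lceil\sqrt r\rceil$. For $r$ up to a small constant times $(\log p/\log\log p)^2$, Theorems 1 and 2 together show that the worst-case budget factor needed with $r$ batches is
$$p^{\Theta(1/\sqrt r)} .$$
This decays more slowly than the factor $rp^{1/r}$ for complete identification [11].

**Myopic design.** The myopic policy always chooses the batch with the largest immediate expected gain. This is the choice that single-batch algorithms approximate.

**Theorem 3.** *Take the uniform prior and $m=q=1$. There are arbitrarily large instances on which two batches can gain $\Omega(\sqrt p)$ bits, while the myopic policy needs $\Omega(\sqrt p/\log p)$ batches to gain any fixed fraction of that.*

**Extra budget.** Some overhead in Corollary 1 is unavoidable.

**Theorem 4.** *For every $\alpha>0$ there is a constant $B$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy using $B$ batches from $C_{m,1}$ gains $\alpha\,\mathrm{OPT}_{B,m,1}$ on all instances with the uniform prior. Here $m$ is part of the input.*

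## 6 Conclusions

The Bayes-optimal sequential design can be nearly matched in polynomial time on every essential graph, using few multi-perturbation experiments and a polylogarithmically larger budget. Myopic design has no such guarantee.

Several questions remain. Theorem 2 uses a non-uniform prior, and the factor $\log\omega$ may be avoidable for the uniform one. Theorem 4 does not determine the smallest possible overhead in Corollary 1. Finally, the results assume infinite samples per intervention, and we have not tried to reduce the large exponent in the running time.

## Appendix

### A.1 Proof of Lemma 1

*Choosing the cliques.* Root a clique tree of $C$, and assign each node to the highest clique containing it. Repeatedly select a lowest clique whose remaining subtree has more than $|C|/\tau$ assigned nodes, and cut off that subtree. At most $\tau$ cliques are selected.

Deleting the selected cliques from the tree leaves pieces with at most $|C|/\tau$ assigned nodes each. A connected set of nodes that avoids the selected cliques is assigned within one piece, as required.

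*Shrinkage.* Fix $G$ and a selected clique $Q$, and let
$$Z=\sum_{C'\text{ large}}|Q\cap C'|^2 .$$
Consider one round and one nonempty set $A=Q\cap C'$, which $G$ orders linearly. Draw $x,y\in A$ independently and uniformly.

A queried node lies in no component afterwards. If a queried node $v$ satisfies $x\to v\to y$, then $x$ and $y$ cannot share a component, by Fact 1. So they share a component only if none of the $\tau$ draws falls in the closed interval between them.

In that case $x$ and $y$ are consecutive when all $\tau+2$ draws are sorted, with ties broken at random. By exchangeability, this has probability $2/(\tau+2)$. Each round therefore multiplies $\mathbb EZ$ by at most $2/\tau$.

Every large component meets a selected clique. After $s$ rounds, a large component thus remains with probability at most $\tau\omega^2(2/\tau)^s\le1/\tau$. If none remains, then $\sum|C'|^2\le|C|^2/\tau$. Hence
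$$\mathbb E\sum_{C'\in\mathrm{ch}(C)}|C'|^2\le2|C|^2/\tau\le\tau^{-1/2}|C|^2 .$$

*Pooling.* In one round, each expansion has at most $\tau^3$ targets. Within each expansion, give the targets distinct labels from $\{1,\dots,\tau^3\}$. Give all other nodes the label 0. Let $I_j$ be the set of all nodes whose label has $j$th bit equal to 1.

An undirected edge at a target lies within one expansion, so its endpoints have different labels and some $I_j$ cuts it. No other undirected edge is cut. These $O(\log\tau)$ interventions therefore reveal exactly the parent sets of the targets. ∎

### A.2 Proof of Lemma 2

We use backward induction on depth. The function $a_C$ is nonnegative and convex, with slopes $\sigma_j\in[-1,0]$. Since a maximum of nonnegative variables is at most their sum,
$$a_C(0)\le f(C)+\mathbb E\sum_{C'\in\mathrm{ch}(C)}L(C')=L(C)\le1 .$$

Let $g(x)$ be the minimum in (1). Then $g\le a_C$ and $g(0)=a_C(0)$. The slopes of $g$ are $\min\{\sigma_j,-\delta\}$. So $g$ is convex and $g(x_d)\le1-\delta x_d\le0$. It follows that $u_C=\max\{g,0\}$ is a profile and that $u_C\le a_C$.

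If $u_C(x_j)>0$, then $u_C=g$ at both $x_{j-1}$ and $x_j$. The slope between these points is then at most $-\delta$, which means $\mathbb P(X_C\ge x_j)\ge\delta$. ∎

### A.3 Proof of Lemma 3

We first record an identity. If $\mathcal S$ is the disjoint union of $\mathcal A$ and $\mathcal R$, then
$$x+u_{\mathcal S}(x)=\mathbb E\,[Y+u_{\mathcal A}(Y)],\qquad Y=\max\{x,X_{\mathcal R}\}.\tag{2}$$
Both sides equal $\mathbb E\max\{x,X_{\mathcal R},X_{\mathcal A}\}$. Note that $Y$ lies on the grid whenever $x$ does.

A *dive* towards a node $v$ repeatedly expands the component containing $v$, until there is none. It ends at depth $D$ at the latest, and it reveals the parents of $v$. Suppose that a dive turns $\mathcal S$ into $\mathcal S'$, and let $R$ be the sum of $f$ over the components it expands. We claim that for every grid point $x$,
$$\mathbb E\big[R+(1-\delta)(x+u_{\mathcal S'}(x))\big]\le x+u_{\mathcal S}(x).\tag{3}$$

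This is immediate if $v$ lies in no component. Otherwise we use backward induction on the depth of the component $C$ containing $v$. By (2), it suffices to treat $\mathcal S=\{C\}$.

Let $\varphi(x)$ be the left side of (3) minus $x$. Conditioning on the first expansion and applying the induction hypothesis to $\mathrm{ch}(C)$ gives $\varphi\le a_C$. Moreover,
$$\varphi(x)+\delta x=\mathbb E[R+(1-\delta)u_{\mathcal S'}(x)]$$
is nonincreasing in $x$. So for all $y\le x$,
$$\varphi(x)\le\varphi(y)-\delta(x-y)\le a_C(y)-\delta(x-y).$$
By (1), $\varphi\le u_C$, which proves (3).

Now let $\pi$ perturb at most $K$ distinct nodes. Simulate it by diving towards each node when $\pi$ first perturbs it. Every edge cut by an intervention has a perturbed endpoint, so the dives supply all the outcomes that $\pi$ needs. The simulation ends with at least as much information as $\pi$, so its expected final loss is no larger.

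Let $R_i\ge0$ be the sum of $f$ in the $i$th dive, padding with empty dives up to $K$. Then $\sum_i\mathbb ER_i\ge F(\pi)$. Apply (3) at $x=0$ to each dive, conditionally on the past. This gives
$$V(\mathcal S_0)\ge\sum_{i=1}^K(1-\delta)^{i-1}\mathbb ER_i\ge(1-\delta K)F(\pi)=(1-\epsilon/2)F(\pi).\qquad∎$$

### A.4 Proof of Lemma 4

Assume $|\mathcal S|>W$, since otherwise $\mathcal A=\mathcal S$. Let $j$ be the lowest rank in $\mathcal A$. We have $j<d$ because profiles vanish at $x_d$. Put $Y=X_{\mathcal A}$ and $Z=X_{\mathcal S\setminus\mathcal A}$. Then
$$V(\mathcal S)-V(\mathcal A)=\mathbb E(Z-Y)_+\le\mathbb E(Z-x_{j+1})_++\mathbb E(x_{j+1}-Y)_+ .$$

Each discarded component has rank at most $j$, so $u_C(x_{j+1})\le2\eta$. There are at most $p/2$ components, so the first term is at most $p\eta$.

If $j=0$, the second term is at most $x_1=\eta$. If $j\ge1$, every $C\in\mathcal A$ has $u_C(x_j)>0$. Lemma 2 then gives
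$$\mathbb P(Y<x_j)\le(1-\delta)^W\le\gamma .$$
The second term is thus at most $(x_{j+1}-x_j)+\gamma x_j=2\gamma x_j$. Since $V(\mathcal S)\ge\mathbb EY\ge x_j/2$, this is at most $4\gamma V(\mathcal S)$. ∎

### A.5 Proof of Lemma 5

For a random grid function $Z$, write $\|Z\|=(\mathbb E\|Z\|_\infty^2)^{1/2}$. Nemirovski's inequality [21] states that the mean $\bar Z$ of $N$ independent copies of $Z$ satisfies
$$\|\bar Z-\mathbb EZ\|\le\kappa\|Z\|/\sqrt N,\qquad\kappa=O(\sqrt{\log d}).\tag{4}$$

An expansion can be simulated by sampling an orientation from the posterior. Define a random profile $\mathrm{Est}(C,n)$ as follows. For $n=0$ it is zero. For $n\ge1$:

1. Let $\hat f$ be the mean of $L(C)-L(\mathrm{ch}(C))$ over $4^n$ simulated expansions.
2. For $k=1,\dots,n$, let $\bar\Delta_k$ be the mean of $16^{n-k}$ independent copies of
$$\Delta_k=\hat u^{(k)}_{\mathcal S}-\hat u^{(k-1)}_{\mathcal S}.$$
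Here $\mathcal S$ is a simulated copy of $\mathrm{ch}(C)$. The profile $\hat u^{(k)}_{\mathcal S}$ is formed like $u_{\mathcal S}$, but from the profiles $\mathrm{Est}(C',k)$ for $C'\in\mathcal S$.
3. Compute $\hat a=\hat f+\sum_k\bar\Delta_k$, rounded to accuracy $2^{-n}$, and substitute it for $a_C$ in (1). Return a profile nearest to the result in the sup norm. Finding this profile is a linear program.

*Error.* Put $\beta=6+12\kappa$. We claim that, for $C$ at depth $\ell$,
$$\|\mathrm{Est}(C,n)-u_C\|\le|C|\,\beta^{D-\ell+1}2^{-n}.\tag{5}$$
The case $n=0$ follows from $u_C\le1$. For $n\ge1$, use backward induction on $\ell$. At depth $D$ there are no children, so no hypothesis is needed. Put $e_k=|C|\beta^{D-\ell}2^{-k}$.

By (2), changing one child's profile by $\theta$ in the sup norm changes $u_{\mathcal S}$ by at most $\theta$. The children have total size at most $|C|$. Minkowski's inequality, applied conditionally on $\mathcal S$, therefore gives $\|\hat u^{(k)}_{\mathcal S}-u_{\mathcal S}\|\le e_k$. Hence $\|\Delta_k\|\le3e_k$.

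The expectations $\mathbb E\Delta_k$ telescope to $\mathbb E\hat u^{(n)}_{\mathcal S}$, which is within $e_n$ of $\mathbb Eu_{\mathcal S}$. By (4), the sampling errors in step 2 total at most
$$\sum_{k=1}^n3\kappa e_k4^{-(n-k)}\le6\kappa e_n .$$
Step 1 and the rounding each contribute at most $2^{-n}\le e_n$. Thus $\|\hat a-a_C\|\le(3+6\kappa)e_n$.

The map in (1) is 1-Lipschitz in the sup norm. Passing to a nearest profile at most doubles the error, because $u_C$ is a profile. This proves (5).

*Cost.* The call simulates at most $|C|\,5^{D-\ell+1}32^n$ expansions. Indeed, it simulates at most $32^n$ itself, and by induction its recursive calls simulate at most
$$\sum_{k=1}^n16^{n-k}\cdot2|C|\,5^{D-\ell}32^k\le4|C|\,5^{D-\ell}32^n .$$
The rounding keeps all numbers of polynomial bit length.

Choose the least $n$ with $2^n\ge p\beta^{D+1}/\eta^2$. Markov's inequality and (5) give the required error probability. Finally, $\tau\ge\max\{4,\lambda^{1/3}\}$ implies $\beta=O(\sqrt\lambda)\le\tau^{O(1)}$, while $\tau^D\le\tau(2p^4/\epsilon)^2$. So $\beta^D$, $5^D$ and $32^n$ are all polynomial in $p/\epsilon$. ∎

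### A.6 Proofs of Theorem 1 and Corollary 1

BEAM performs $Ds$ batches. The resource bounds follow from Lemmas 1 and 5, since $\log\tau=\Theta(\log t)$ and $\tau^3=O(t)$.

Put $v_\ell=\mathbb EV(\mathcal S_\ell)$ and $F_\ell=\mathbb E\sum_{C\in\mathcal A_\ell}f(C)\ge0$. Then $F(\mathrm{BEAM})=\sum_{\ell<D}F_\ell$.

By (2) and $u_C\le a_C$, replacing a component $C$ by its children lowers $V$ by at most $f(C)$ in expectation. Different expansions are independent, so we may apply this to the members of $\mathcal A_\ell$ one at a time. This gives
$$\mathbb EV(\mathcal A_\ell)\le F_\ell+v_{\ell+1}.$$

The hypothesis of Lemma 4 fails with probability at most $p\eta$, and $V(\mathcal S_\ell)\le L(\mathcal S_\ell)\le1$ always holds. Therefore
$$(1-4\gamma)v_\ell\le F_\ell+v_{\ell+1}+3p\eta .$$
Iterating this inequality yields
$$(1-4\gamma)^DV(\mathcal S_0)\le F(\mathrm{BEAM})+v_D+3Dp\eta .$$

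By Lemma 1,
$$v_D\le\mathbb P(\mathcal S_D\ne\emptyset)\le p^2\tau^{-D/2}\le\epsilon/(2p^2).$$
Also $3Dp\eta\le\epsilon/(2p^2)$ and $(1-4\gamma)^D\ge1-\epsilon/2$. Lemma 3 now gives the stated bound, after undoing the scaling by $\bar L$.

The gains of the $p$ possible single queries sum to at least $L(\mathcal S_0)$. For MI this is subadditivity of entropy. For EO it holds because a query orients all incident edges. So $\mathrm{OPT}_K\ge L(\mathcal S_0)/p$. When $\bar L=L(\mathcal S_0)$, the additive term is thus at most $\epsilon\,\mathrm{OPT}_K$, and halving $\epsilon$ absorbs it. Otherwise $\bar L\le p^2$. This proves Theorem 1.

For Corollary 1, take $K=\min\{p,Bmq\}$ and $t=\lambda$. BEAM then performs $O(\Lambda\log\omega)$ interventions, each of size $O(K\lambda^2/\epsilon)$. Divide each into pieces of at most $q$ nodes. The pieces cut every edge that the original cut, and they cut only edges at its targets. Each round therefore reveals the same information as before. The pieces of one intervention fit into $O(B\lambda^2/\epsilon)$ batches. ∎

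### A.7 Proof of Theorem 2

All three lower bounds use the following estimate.

**Lemma 6.** *In a uniformly random order of $b$ elements, the predecessor sets of $j$ fixed elements have joint entropy at least $(b-j)\log\frac{j+2}{2}$.*

*Proof.* Generate the order from independent uniform labels in $[0,1]$, and condition on the labels of the $j$ elements. They divide $[0,1]$ into gaps of lengths $\theta_i$. The predecessor sets reveal the gap of each other element. These $b-j$ choices are independent, and each has entropy at least $-\log\sum_i\theta_i^2$. As in A.1, $\mathbb E\sum_i\theta_i^2=2/(j+2)$. Jensen's inequality completes the proof. ∎

*The graph.* Put $n=M^{2k}$ and $b=n^2$. Take a complete rooted tree of height $h$ and arity $M^2$. Each tree vertex $\nu$ has a *bag* of nodes $Q_\nu\cup\{y_\nu\}$. Here $|Q_\nu|=n$ if $\nu$ is internal, and $|Q_\nu|=b$ if $\nu$ is a leaf. Two nodes are adjacent if they share a bag or if one's bag is an ancestor of the other's. This graph is chordal, and $p$ and $\omega$ are as stated.

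*The prior.* Choose a uniform root-to-leaf path $\nu_0,\dots,\nu_h$, and call its vertices *active*. Orient the graph as follows.

1. Edges between bags point from ancestors to descendants.
2. An inactive bag has $Q_\nu$ first, in a fixed order, and $y_\nu$ last.
3. An active bag has $y_\nu$ first, followed by $Q_\nu$ in an independent uniform order.
4. For $i<h$, let $z_i$ be the last node of $Q_{\nu_i}$. Reverse the edge $z_i\to y_{\nu_{i+1}}$.

The reversed edges are disjoint, and each joins consecutive nodes of a topological order that lists the active bags first. So the result is acyclic. All parent sets are cliques, so it is valid. The prior is uniform on the resulting family $\mathcal F$.

*Modularity.* Let $\rho_v(S)=1$ if $v$ has parent set $S$ in some member of $\mathcal F$, and let $\rho_v(S)=0$ otherwise. Consider a DAG of positive weight, and call $\nu$ active if $y_\nu$ has no parent in $Q_\nu$. The permitted parent sets imply the following.

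- The root is active. A child $\mu$ of $\nu$ is active exactly when $y_\mu$ points to a node of $Q_\nu$.
- If $\nu$ is inactive, no node of $Q_\nu$ has parent $y_\nu$. These nodes therefore have their inactive parent sets, and no child of $\nu$ is active.
- If $\nu$ is active, all nodes of $Q_\nu$ have parent $y_\nu$. If $\nu$ is also internal, only the last of them has a parent $y_\mu$ in a child bag, and it has exactly one.

So the active vertices form a root-to-leaf path, and the DAG belongs to $\mathcal F$. The prior is therefore modular.

*A sequential policy.* In the current active set $Q_{\nu_i}$, repeatedly query a node that follows all nodes queried there so far. This finds $z_i$, and hence $\nu_{i+1}$, in at most $1+\ln n$ queries in expectation.

Take $K=\lceil2h(1+\ln n)\rceil+1$. With probability at least $1/2$, the policy reaches the active leaf with a query to spare. This event is independent of the leaf's order. Lemma 6 gives $\mathrm{OPT}_K=\Omega(b)$.

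*Batched policies.* We may reveal the parent sets of all perturbed nodes. At the start of a batch, the *frontier* is the least $i$ such that $z_i$ has not been queried. The *candidates* are the nodes of $Q_{\nu_i}$ that follow all its queried nodes. Let $N$ be their number. Call the batch *lucky* if either

1. it touches a bag in the subtree of $\nu_{i+1}$, or
2. $N\ge M^2$ and it leaves fewer than $N/M^2$ candidates.

Suppose that no batch is lucky. Then the frontier advances by at most one per batch, and each new frontier starts with $M^{2k}$ candidates. After $k$ batches at that frontier, at least one candidate remains. So the active leaf is not touched within $hk$ batches.

Now condition on the history and on no earlier batch having been lucky. The answers so far depend neither on the order of the candidates nor on which child with an untouched subtree is active. Both are therefore uniform. At least $M^2-hkM\ge M^2/2$ children have untouched subtrees.

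The first kind of luck thus has probability at most $2/M$. The second has probability at most $M\lceil N/M^2\rceil/N\le2/M$. Hence the active leaf is touched with probability at most $4hk/M$.

Let $\Xi$ consist of the active path and the orders at its internal vertices. Whether the leaf is touched is determined by $\Xi$ and the policy's random choices. If it is not touched, these also determine every answer. The gain is therefore at most
$$H(\Xi)+\frac{4hk}{M}\log b!\le h(n\log n+2\log M)+\frac{16hk^2\log M}{M}\,b .$$
Since $hk^2\le M^{3/4}$, this is $O(bM^{-1/4}\log M)$. ∎

### A.8 Proof of Theorem 3

We use three standard properties of valid orientations of connected chordal graphs (see [6]).

- There is exactly one source.
- If two such graphs share only a node $c$, the valid orientations of their union are the pairs of valid orientations in which $c$ is the source of at least one part.
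- Some topological order starts with a maximal clique. Indeed, if an order starts with a non-maximal clique, the earliest common neighbor of that clique has no other parents and can be placed next.

For $b\ge2$, the *ramp* $J_b$ has nodes $1,\dots,2b$, with $x<y$ adjacent when $y\le2x$. It is an interval graph, with maximal cliques $Q_i=\{i,\dots,2i\}$ for $1\le i\le b$. Node 1 is its *entry*. Call the ramp *live* if its source is not its entry.

**Lemma 7.** *A ramp has at most $3(b+1)!$ valid orientations, and at least $(b+1)!$ of them are live. Exactly $2^{b-1}$ are not live, and among these each node has at most two possible parent sets. In a uniform live orientation, querying $1\le j\le b/2$ nodes of $Q_b$ yields $\Omega(b\log(j+1))$ bits.*

*Proof.* Suppose that $Q_i$ comes first in a topological order.

For $l>i$, each $y\in\{2l-1,2l\}$ receives an edge from each $x\in\{l,\dots,2l-2\}$. This is clear if $x\in Q_i$. Otherwise $\lceil x/2\rceil\to x$ by induction on $l$. Since $\lceil x/2\rceil$ is not adjacent to $y$, this forces $x\to y$.

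Similarly, each $y<i$ receives an edge from each larger neighbor $x$. This is clear if $x\in Q_i$. Otherwise $2x\to x$ by downward induction, and $2x$ is not adjacent to $y$.

Only the order of $Q_i$ and the edges $\{2l-1,2l\}$ with $l>i$ remain free. All choices are acyclic and make every parent set a clique. So exactly $(i+1)!\,2^{b-i}$ orientations can start with $Q_i$. Each of these numbers is at most $2/3$ of the next, so their sum is at most $3(b+1)!$.

The orientations that are not live are those starting with $Q_1$ in the order $1,2$. This gives the claims about them. A uniform live orientation starts with $Q_b$ with probability at least $1/3$, and $Q_b$ is then uniformly ordered. Conditioning does not increase entropy, so Lemma 6 gives the last claim. ∎

For the theorem, let $b>8$. Take $b$ ramps with a common entry $o$, together with $b$ separate stars on $2b$ nodes each. Then $p=\Theta(b^2)$.

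At most one ramp is live, and by Lemma 7 some ramp is live with probability at least $1/2$. Querying $o$ identifies it. A second query, in its clique $Q_b$, then yields $\Omega(b)$ bits. So two batches can gain $\Omega(\sqrt p)$ bits.

The immediate gains are as follows.

- Querying $o$ yields at most $\log(b+1)$ bits.
- Querying another ramp node yields at most $1+1+2b/b=4$ bits. The three terms account for whether its ramp is live, its parent set if not, and its parent set if so.
- Querying the center of an unresolved star yields $\log(2b)$ bits.

The myopic policy therefore spends its first $b$ batches on the stars. For $T\le b$, it gains only $T\log(2b)$ bits in $T$ batches. ∎

### A.9 Proof of Theorem 4

By [22, 23], there are constants $\Delta$ and $c>0$ for which the following problem is NP-hard. Given an integer $m$ and an $n$-vertex graph $\Gamma$ with degrees between 1 and $\Delta$, decide whether the minimum vertex cover has size at most $m$ (YES) or at least $(1+c)m$ (NO).

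We may assume that $m\le n$ and $|E(\Gamma)|\le\Delta m$, so $m=\Theta(n)$. In a NO instance, any $m$ vertices miss at least $cm$ edges. This is at least a fraction $\zeta=c/\Delta$ of all edges.

*The instance.* A *gadget* has a clique consisting of an entry node and a copy of $V(\Gamma)$. For each edge $uv$ of $\Gamma$ it also has $n^2$ *ports*, each adjacent within the gadget only to $u$ and $v$.

Fix a constant $h$, and start with one gadget at level 1. Each port at level $i<h$ is the entry of a new gadget at level $i+1$. Let $p_0=n^{O(h)}$ be the number of nodes so far, and put $b=p_0^2$. Make each port at level $h$ the entry of its own ramp $J_b$. The resulting graph is chordal and has polynomial size. Set $B=h+1$.

At most one ramp is live. By Lemma 7, the probability that none is live is at most $p_0!\,2^{b-1}/(b+1)!=o(1)$.

Suppose that the source of a gadget is a port of $uv$. Then $u$ and $v$ come first in its clique, and all its other ports are sinks within the gadget. This leaves $2(n-1)!$ orientations, whichever port is the source. Hence the live ramp, when there is one, is uniform. Let $y_1,\dots,y_h$ be the ports leading to it.

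*YES instances.* In batch $i\le h$, query a vertex cover in the level-$i$ gadget that leads to the live ramp. Some queried node has parent $y_i$, which identifies the next gadget or the ramp. In the last batch, query $m$ nodes of the ramp's clique $Q_b$. By Lemma 7,
$$\mathrm{OPT}_{B,m,1}=\Omega(b\log n).$$

*NO instances.* Condition on some ramp being live. At the start of a batch, the *frontier* is the least $i$ such that neither neighbor of $y_i$ in the level-$i$ gadget has been queried. Call the batch *lucky* if it touches $y_i$ or anything attached below $y_i$.

Swapping two ports of the same edge, together with everything below them, is a graph automorphism. Condition on the history, on the edge of $y_i$, and on no earlier luck. Then $y_i$ is uniform among the ports of that edge at or below which nothing has been touched. So some batch is lucky with probability at most $Bm/(n^2-Bm)=o(1)$.

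Without luck, the frontier advances by at most one per batch. To touch the live ramp, it must then advance in each of the first $h$ batches. When it first reaches level $i$ without luck, that gadget and everything below it are untouched. So $y_i$ is uniform among its ports, and the next batch advances the frontier with probability at most $1-\zeta$. Thus the live ramp is touched with probability at most $(1-\zeta)^h+o(1)$.

Given the policy's random choices, its observations can be described by the following prefix-free code.

1. Record the orientations of all gadgets and the identity of the live ramp, using $O(b)$ bits.
2. Record one bit for each query in a ramp that is not live.
3. At the first query in the live ramp, record its whole orientation, using $O(b\log b)=O(hb\log n)$ bits.

The gain is at most the expected length of this code. Therefore
$$\mathrm{OPT}_{B,m,1}\le\big(O(h(1-\zeta)^h)+o(1)\big)\,b\log n,$$
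where the implied constant does not depend on $h$.

Choose $h$ so that, for large $n$, this is less than $\alpha/2$ times the YES bound. The gain of a polynomial-time policy can be estimated to within one bit in randomized polynomial time. To do so, repeatedly sample $G$, run the policy, and count the final equivalence class [6]. A policy that always gains $\alpha\,\mathrm{OPT}_{B,m,1}$ would thus distinguish YES from NO instances, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
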